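\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,fullpage,enumerate}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Hi}{\mathcal H}
\newcommand{\Lo}{\mathcal L}

\title{An optimal randomized algorithm for online bin stretching with two bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomization is known to help in online bin stretching, but its exact benefit has been open even for two bins. Lhomme, Catusse and Brauner found by computer search a randomized algorithm with stretching factor $5/4$, against a lower bound of $7/6$.

This paper closes the gap by giving a randomized algorithm with stretching factor $7/6$. It also raises the lower bound for three bins from $19/16$ to $37/31$, and gives a lower bound for $m$ bins that tends to $4/3$ as $m$ grows. None of the proofs relies on a computer.
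\end{abstract}

\section{Online bin stretching}

In online bin stretching, due to Azar and Regev \cite{AR}, items arrive one at a time and each must be assigned, at once and for good, to one of $m$ bins. The algorithm is promised that the complete sequence can be packed into $m$ bins of capacity $1$. Its \emph{stretching factor} is the supremum, over such sequences, of the largest load it creates. In scheduling terms, this is online makespan minimization on identical machines with a known optimum.

For deterministic algorithms and two bins, the optimal factor is $4/3$ \cite{KKST,AR}. For more bins, lower bounds were obtained by computer in \cite{GBK,BS,LRCB} and upper bounds in \cite{Lies}, and both kinds of search converge \cite{LCB25}. A factor of $3/2$ is achievable for every $m$ \cite{BSSV}, and $139/93$ for large $m$ \cite{BLSSS}.

Much less is known about randomized algorithms. Gabay, Brauner and Kotov \cite{GBK} proved a lower bound of $7/6$. The closest work to ours is that of Lhomme, Catusse and Brauner \cite{LCB}. They computed lower bounds of $19/16$ for three bins and $11/9$ for four bins, and an algorithm with factor $5/4$ for two bins. We know of no later improvement of these bounds.

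The main purpose of this paper is to show that the optimal randomized factor for two bins is exactly $7/6$ (Theorem~\ref{thm:main}). Table~\ref{tab:results} lists the results. Section~\ref{sec:rand} fixes the model. Section~\ref{sec:safe} gives conditions under which a random partial packing can be completed well. Section~\ref{sec:bounds} contains the lower bounds and the algorithm, one case of which is proved in Appendix~\ref{app}.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\hline
 & Earlier work & This paper\\
\hline
Upper bound, $m=2$ & $5/4$ & $7/6$ (optimal)\\
Lower bound, $m=3$ & $19/16=1.1875$ & $37/31>1.1935$\\
Lower bound, $m=4$ & $11/9$ & $11/9$ (same value, short proof)\\
Lower bound, $m\ge5$ & not treated in \cite{LCB} & $4/3-1/(3\lfloor m/2\rfloor+3)$\\
\hline
\end{tabular}
\caption{Bounds on the stretching factor of randomized algorithms.}
\label{tab:results}
\end{table}

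\section{Randomized algorithms}\label{sec:rand}

\subsection{Motivation}

As in \cite{LCB}, the instance is fixed before the algorithm makes its random choices. The stretching factor of a randomized algorithm is the supremum over instances of the expected largest load. We write $v_m$ for the infimum of this factor over all randomized algorithms for $m$ bins.

The algorithm of \cite{LCB} draws one of two deterministic algorithms at the start. The same paper shows that no algorithm of this form beats $29/24$, so reaching $7/6$ needs more. Our algorithm keeps track of the distribution of its own packing, and chooses its probabilities so that the expected load of the lighter bin reaches a prescribed value. This device comes from the two-machine scheduling algorithm of Bartal, Fiat, Karloff and Vohra \cite{BFKV}. We also use the classical rule of filling one bin until its load enters a window around the optimum \cite{KKST}.

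\subsection{The framework for two bins}

For two bins we multiply all sizes by $6$. Appending items cannot lower the largest load. We may therefore assume that the instance has an \emph{offline packing} in which both loads are exactly $6$.

The \emph{gap} of a bin is $6$ minus its load. The \emph{cost} of a run is its largest final load minus $6$, which equals the absolute value of either final gap. The goal is an expected cost of at most $1$. To \emph{close} a bin is to send all further items to the other bin, so closing a bin with gap $g$ costs $|g|$.

\begin{definition}[Position]
A \emph{position} is a prefix of an instance together with a probability distribution on its packings. It is \emph{safe} if some online continuation has expected cost at most $1$ on every instance with this prefix.
\end{definition}

The position reached by an algorithm depends only on the prefix, so the algorithm can compute it. Let $S$ be the total size of the prefix. While $S\le6$, the heavier bin is the \emph{main} bin and the lighter one is the \emph{reserve}. We write $b$ for the random load of the reserve, and $\mu=\E b$. To \emph{stack} an item is to put it in the main bin, and to place it \emph{greedily} is to put it in the reserve. Stacking leaves $b$ unchanged, and no placement decreases $b$. Let $b^*$ be the largest value of the lighter load over all packings of the prefix, so that $b\le b^*\le S/2$. For an event $B$, we write $\E[Y;B]=\E[Y\mathbf 1_B]$.

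The \emph{crossing item} is the item $x$ that takes the total above $6$. From its arrival on, the two bins keep their names. With $S$ and $b$ taken just before $x$, put
\[
r=6-S,\qquad y=x-r,\qquad y'=6-x,\qquad \bar y=\min(y,y').
\]
These numbers are nonnegative and $r+y+y'=6$, so $\bar y\le3-r/2$. Closing the main bin before placing $x$ costs $r+b$. Putting $x$ in the main bin and closing it costs $|y-b|$. Putting $x$ in the reserve and closing it costs $|y'-b|$. Hence the algorithm can achieve expected cost at most $F(\bar y)$, where
\[
F(u)=\E\min(r+b,\,|u-b|).
\]

\section{Completing a random packing}\label{sec:safe}

A random packing whose loads stay close to their means can be handled like a deterministic one.

\begin{property}\label{p:fill}
Suppose the gaps of the two bins are $U+\xi$ and $V-\xi$, where $U,V$ are deterministic, $\E\xi=0$ and $|\xi|\le e$.
\begin{enumerate}[(i)]
\item If $|U|\le e$, closing the first bin has expected cost at most $e$.
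\item If $U\ge-e$ and the remaining items larger than $2e$ have total size at most $V+e$, then expected cost at most $e$ can be achieved.
\end{enumerate}
\end{property}

\begin{proof}
The function $U\mapsto\E|U+\xi|$ is convex and equals $e$ at $U=\pm e$, which gives (i). For (ii), as long as the first mean gap exceeds $e$, put each item in the first bin unless this would take that gap below $-e$. A refused item goes to the second bin. It is larger than $2e$, so the second mean gap stays at least $-e$. The two gaps add up to zero at the end of the instance. So the first mean gap enters $[-e,e]$ at some time, and (i) applies.
\end{proof}

Call a position with $S\le 6$ \emph{balanced} if $b^*-1\le\mu\le1$.

\begin{property}\label{p:cross}
If the crossing item arrives in a balanced position, expected cost at most $1$ can be achieved.
\end{property}

\begin{proof}
We have $|b-\mu|\le1$. We place each item in the same bin in all outcomes. By Property~\ref{p:fill}(i), it suffices to bring one mean gap into $[-1,1]$. If $\bar y\le\mu+1$, a placement of $x$ does so. Assume that $y,y'>\mu+1\ge b^*$.

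Put $x$ in the reserve. The mean gaps of the main bin and the reserve are $U=r+\mu$ and $V=y'-\mu>1$, and $U+V=6-y<5-\mu$. We may assume $U>1$. Let $\omega\le y'$ be the total size of the earlier items that share the offline bin of $x$. Since $S-\omega\ge y>b^*$, we have $\omega\le b^*$. The offline packing therefore splits the remaining items into a set $J_1$ of total $r+\omega\le U+1$ and a set $J_2$ of total $y'-\omega\le V+\mu$.

We use the following observation.
\begin{quote}
$(\dagger)$ We succeed if both mean gaps lie in $[-1,3]$ and no remaining item exceeds the larger one by more than $1$.
\end{quote}
Indeed, fill the bin with the smaller mean gap as in Property~\ref{p:fill}, with $e=1$. If an item is refused, it is larger than $2$, and it takes the other mean gap into $[-1,1]$.

If $U,V\le3$, then $(\dagger)$ applies. If $U>3$, then $V+\mu<2$, so all items larger than $2$ are in $J_1$ and Property~\ref{p:fill}(ii) applies.

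Finally let $V>3$, so that $U<2$ and $V<4$. Put items in the reserve until its mean gap $V'$ is at most $3$. If an item of size in $[U-1,U+1]$ arrives meanwhile, put it in the main bin instead, and we are done. The items smaller than $U-1$ placed in this way have total
\[
\sigma<(V-3)+(U-1)<1-\mu .
\]
An item $j>U+1$ belongs to $J_2$ and ends the process. Put $j=0$ if there is no such item. What remains of $J_2$ has total at most $V+\mu-j=V'+\sigma+\mu<V'+1$. In particular $V'>-1$, and $(\dagger)$ applies.
\end{proof}

From now on the probability space is divided into three events $A,P,Q$ of probability $1/3$, called \emph{threads}. Thread $A$ stacks every item before the crossing item, so $b=0$ on $A$. Consequently
\begin{equation}\label{eq:F1}
F(u)\le F_1(u):=\frac r3+\E[\,|u-b|\,;P\cup Q],\qquad F_1(3-r/2)=2-\mu .
\end{equation}

\begin{property}\label{p:safe}
Consider a position with $S\le6$ and $\mu=1$, and let $\rho=\min(2,6-S)$. The position is safe if
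\begin{equation}\label{eq:safe}
\E\min(b,\rho)\ge\rho/2 .
\end{equation}
Each of the following conditions implies \eqref{eq:safe}. The roles of $P$ and $Q$ may be exchanged.
\begin{enumerate}[(a)]
\item $b\le2$ in every outcome.
\item $b\ge\min(1,\rho)$ on $P\cup Q$.
\item $b\le\rho$ on $P$.
\item $b$ equals a constant $c\le2$ on $P$, and $b\le2(3-c)$ on $Q$.
\end{enumerate}
\end{property}

\begin{proof}
Stack all items until the crossing item arrives. By concavity, $\E\min(b,u)\ge u/2$ for $0\le u\le\rho$. For these $u$,
\[
F(u)\le\E|u-b|=1+u-2\,\E\min(b,u)\le1 .
\]
If $\bar y>\rho$, then $r\le\rho$. This is clear when $\rho<2$, and follows from $r\le6-2\bar y$ when $\rho=2$. Hence $F_1(\rho)\le\E|\rho-b|\le1$. Since $F_1$ is convex and $F_1(3-r/2)=1$, we get $F(\bar y)\le1$.

For the four conditions, note that $b\le h:=3-\rho/2$. Under (a), $\min(b,\rho)\ge\rho b/2$. Under (b), the claim is clear if $\rho\le1$. If $\rho>1$, then on $P\cup Q$ the variable $b$ lies in $[1,h]$ and has mean $3/2$. Concavity gives
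\[
\E\min(b,\rho)\ge\frac23\Bigl(1+\frac{\rho-1}{2(h-1)}\Bigr)=\frac2{4-\rho}\ge\frac\rho2 .
\]
Under (c), $\E(b-\rho)^+\le(h-\rho)/3=1-\rho/2$. Under (d), we may assume $c>\rho$ by (c). On $Q$ the mean of $b$ is $3-c$, and $\min(b,\rho)\ge\rho b/(6-2c)$. So the left side of \eqref{eq:safe} is at least $\rho/3+\rho/6$.
\end{proof}

The algorithm follows a plan that raises $\mu$. The next property lets it stop at $\mu=1$.

\begin{property}\label{p:stop}
Suppose that a non-crossing item arrives in a balanced position with $\mu<1$, and that a planned placement of this item would give $\mu\ge1$. A safe position can be reached in each of the following cases.
\begin{enumerate}[(i)]
\item All planned values of $b$ are at most $2$.
\item All planned values on $P\cup Q$ are at least $1$, and on one of $P,Q$ the current value is a constant $c\ge1$.
\item The current values on $P$ and $Q$ are constants smaller than $1$, and the planned values are, in some order, constants $c\le c'$ with $2c+c'\le6$.
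\end{enumerate}
\end{property}

\begin{proof}
In each outcome we follow the plan with some probability, and stack the item otherwise. We raise these probabilities continuously from $0$ and stop when $\mu=1$. In case (i), Property~\ref{p:safe}(a) applies. In case (iii), first follow the plan fully on the thread with planned value $c$. As $c\le 2$, we still have $\mu<1$. Then raise the probability on the other thread and apply (d).

In case (ii), say the constant is on $P$. Let $b_0$ and $\mu_0$ denote the current values. Balance gives $b_0\le\mu_0+1<2$, and in particular $\mu_0\ge c-1$. Let $\rho$ refer to the new position. First raise the probability in the outcomes of $Q$ with $b_0<\min(1,\rho)$, and then in all other outcomes. If we stop in the second stage, (b) applies. If we stop in the first stage and $c\le\rho$, (c) applies.

Suppose we stop in the first stage and $c>\rho$. On $Q$ we have
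\[
\min(b,\rho)\ge\rho\,(2b+b_0)/6 .
\]
For $b\le2$ this follows from $b_0\le b$. For $b>2$ the value has changed, so $b_0<\rho$, and we use $2b\le6-\rho$. On $Q$, the mean of $b$ is $3-c$ and the mean of $b_0$ is $3\mu_0-c\ge2c-3$. Thus $\E[\min(b,\rho)\mid Q]\ge\rho/2$. Since $b>\rho$ on $P$, \eqref{eq:safe} follows.
\end{proof}

\section{Bounds on the randomized stretching factor}\label{sec:bounds}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
For every $m\ge2$,
\[
v_m\ge\frac43-\frac1{3(\lfloor m/2\rfloor+1)} .
\]
Moreover, $v_3\ge37/31$.
\end{theorem}

\begin{remark}
For $m=2$ and $m=4$, the formula gives the known bounds $7/6$ \cite{GBK} and $11/9$ \cite{LCB}. It uses the item sizes of the classical deterministic bound $4/3$ \cite{AR}.
\end{remark}

\begin{proof}
By Yao's principle \cite{Yao}, it suffices to bound the expected largest load of a deterministic algorithm on a random instance.

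For the first bound, scale the capacity to $3$ and draw $i$ uniformly from $\{0,\dots,\lfloor m/2\rfloor\}$. Send $m+i$ items of size $1$, then $i$ items of size $3$ and $m-2i$ items of size $2$. These items fill the $m$ bins exactly. In a packing with largest load $3$, every item of size $2$ is with an item of size $1$. So the algorithm obtains such a packing only if exactly $i$ bins are empty after $m+i$ unit items. The number of empty bins never increases, so this holds for at most one $i$. For every other $i$ the largest load is at least $4$.

For $m=3$, scale the capacity to $11$. Send $3,3,3$, followed by one of the four endings below. Each instance is feasible; for the third ending use $\{11\},\{3,3,5\},\{3,4,4\}$. The table gives lower bounds on the largest load minus $11$. The last two endings agree up to the first item of size $4$, so that item is placed in the same way in both.
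\begin{center}
\begin{tabular}{l|cccc|c}
Ending & $8,8,8$ & $11,11$ & $11,4,5,4$ & $11,4,8$ & Mean\\
Probability & $9/31$ & $10/31$ & $9/31$ & $3/31$ & \\
\hline
Loads $(3,3,3)$ & 0&3&3&3& $66/31$\\
Loads $(6,3,0)$, item $4$ put on load $6$ & 3&3&1&0& $66/31$\\
Loads $(6,3,0)$, item $4$ put on load $3$ & 3&3&0&3& $66/31$\\
Loads $(9,0,0)$, item $4$ put on load $9$ & 5&0&2&2& $69/31$\\
Loads $(9,0,0)$, item $4$ put on load $0$ & 5&0&2&1& $66/31$
\end{tabular}
\end{center}
If an item of size $11$ shares its bin, the excess is at least $3$, which is no better than the table. Hence $v_3\ge1+\frac{66}{31\cdot11}=\frac{37}{31}$.
\end{proof}

\subsection{An optimal algorithm for two bins}

\begin{theorem}\label{thm:main}
There is a randomized algorithm for online bin stretching with two bins whose stretching factor is $7/6$. Hence $v_2=7/6$.
\end{theorem}

One situation needs a separate argument, which is given in Appendix~\ref{app}.

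\begin{property}\label{p:large}
Suppose the prefix consists of an item $X>2$ and other items of total size $t\le1$, with $b=t$ on $P$ and $b=0$ on $A\cup Q$. If the next item $z$ satisfies $t+z>2$ and $X+t+z\le6$, it can be placed so that the resulting position is safe.
\end{property}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm draws one of the threads $A,P,Q$ uniformly. Thread $A$ stacks, and $P,Q$ follow the plan below. The algorithm leaves the plan at the first of three events:
\begin{itemize}
\item the crossing item arrives, and it uses Property~\ref{p:cross};
\item the plan would give $\mu\ge1$, and it uses Property~\ref{p:stop};
\item the plan calls Property~\ref{p:large}.
\end{itemize}
So all items mentioned in the plan are non-crossing. We must check that planned positions satisfy
\begin{equation}\label{eq:inv}
\mu\ge\min(1,b^*-1),
\end{equation}
and that one of the cases (i)--(iii) of Property~\ref{p:stop} applies when $\mu$ would first reach $1$. Case (i) always applies if the new total is at most $4$.

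All threads stack as long as the total stays at most $1$. Let $a$ be the item that takes it above $1$. Thread $P$ places $a$ and all later items greedily, unless stated otherwise.

\medskip
\noindent\textbf{1. The case $a>2$.}
Put $X=a$, and let $T$ be the total size of the other items. Thread $Q$ stacks as long as $T$ stays at most $1$. During this time $b^*=T\le1$ and $\mu=T/3$. Let $z$ be the item that takes $T$ from $t\le1$ to $t+z>1$. If $t+z>2$, call Property~\ref{p:large}. Otherwise $Q$ places $z$ greedily. The planned values are at most $2$, and the position has the following form.
\begin{quote}
$(\ast)$ There is an item $X>2$, and the other items have total $T\in(1,2]$. One of $P,Q$ has $b=T$, and the other has $b\ge T-1$.
\end{quote}
From $(\ast)$ on, both threads are greedy. While $T\le2$ the form $(\ast)$ persists, $b^*=T$, and $\mu\ge(2T-1)/3\ge T-1$. So \eqref{eq:inv} holds, and (i) applies if needed. The item that makes $T>2$ gives the planned value $\min(T,X)>2$ on one thread and at least $\min(T-1,X)>1$ on the other. The planned mean then exceeds $1$, and (ii) applies.

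\medskip
\noindent\textbf{2. The case $a\le2$: the item that takes the total above $2$.}
Thread $Q$ stacks as long as the total stays at most $2$. During this time $b^*\le1$ and $\mu\le1/3$. Let $w$ be the item that takes the total above $2$; possibly $w$ is the item $a$. Just before $w$, let the total be $c\le2$ and let the loads on $P$ be $\alpha\ge\beta$. Then $\beta\le1$, and $\beta=0$ if $c\le1$.

If $w>2$, then $c>1$. Both threads place $w$ greedily, which gives the values $c$ on $Q$ and $\alpha\ge c-1$ on $P$. These are at most $2$, and we continue from $(\ast)$ with $X=w$.

Now let $w\le2$, and put $v=c+w-2\in(0,2]$. Thread $P$ can obtain the value $p=\beta$ or $p=\beta':=\min(\alpha,\beta+w)$. Thread $Q$ can obtain $q=0$ or $q=n:=\min(c,w)$. Note that
\[
v\le n\le1+v/2,\qquad \beta'\ge v/2,\qquad |n-\beta'|\le1 .
\]
We look for a choice that satisfies
\begin{equation}\label{eq:R}
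\begin{gathered}
|p-q|\le1,\qquad 3v/2\le p+q\le1+2v,\\
2\max(p,q)+\min(p,q)\ge3v\quad\text{if }\max(p,q)<1 .
\end{gathered}
\end{equation}

If $\beta'+n\le1+2v$, take $(p,q)=(\beta',n)$. Only the last condition needs checking. If $w<1$, then $v<c-1\le\alpha$. If $c<1$, then $v\le c=\alpha$. So $n<1$ implies $p,q\ge v$, as required.

Otherwise the two heavier loads after greedy placement add up to less than $3$:
\begin{equation}\label{eq:three}
\max(c,w)+\max(\alpha,\beta+w)<3 .
\end{equation}
Adding $c+\alpha<3$ and $c+\beta+w<3$ gives $3c+w<6$. In the same way $c+3w<6$. Together these say that $n>3v/2$. Take $p=\beta'$ if $\beta'\le1$, and $p=\beta$ otherwise, so that $p\le1$. If $p\ge3v/2$, then $q=0$ satisfies \eqref{eq:R}. If $p<3v/2$ and $n\le1+p$, then $q=n$ satisfies \eqref{eq:R}.

The remaining case is $n>1+p$. Since $n\le1+\beta'$, it forces $\beta'>1$ and $p=\beta$. Thus $\alpha>1$ and $w>1+\beta$, and \eqref{eq:three} gives
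\begin{equation}\label{eq:special}
1<\alpha<3/2,\qquad 1<w<3/2,\qquad \alpha+3\beta<2 .
\end{equation}
This case is treated in Step 4.

\medskip
\noindent\textbf{3. Continuing from \eqref{eq:R}.}
Both threads are greedy after $w$. Let $L\le L'$ be their heavier loads just after $w$. By \eqref{eq:R}, $L'-L\le1$ and $3\le L+L'\le4+v/2$. Hence $1<L\le L'\le3$. At any total $S\ge2+v$, the two threads have values at least $\min(L,S-L)$ and $\min(L',S-L')$. Therefore
\[
3\mu\ge\min(L+L',\ S-1,\ 2S-L-L')\ge\min(3,\ 3S/2-3).
\]
Since $b^*\le S/2$, this proves \eqref{eq:inv}.

Suppose $\mu$ would first reach $1$ at a total larger than $4$. Both planned values then exceed $1$. If one current value is at least $1$, (ii) applies. If not, the heavier loads are still $L$ and $L'$, and they bound the planned values from above. The last condition of \eqref{eq:R} reads $2L+L'\le6$, so (iii) applies.

\medskip
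\noindent\textbf{4. Continuing from \eqref{eq:special}.}
Here $c>1$, so $w$ comes after $a$. Just after $a$, thread $P$ had a bin of load more than $1/2$. As $\beta<1/3$, this bin has received nothing since, and its load is $\alpha>1$. So it contains only the item $a$, and $\alpha=a$. Put
\[
g=2-\max(a,w),\qquad g'=2-\min(a,w),\qquad f=\frac1{3g},\qquad k=\frac23-f .
\]
Then $1/2<g\le g'<1$, $0<k<1/3$ and $\beta\le g'/2$.

Thread $Q$ places $w$ greedily and has loads $(a+\beta,w)$. Thread $P$ stacks $w$ with probability $3k$, which gives loads $(a+w,\beta)$. Call this event $R$; its overall probability is $k$. Otherwise $P$ places $w$ greedily and has loads $(a,w+\beta)$. Both threads are greedy afterwards.

At any later time, let $W=S-a-w$. On $R$ we have $b\ge\min(W,2)$. On $R'=(P\cup Q)\setminus R$, which has probability $f$, there are two possibilities.
\begin{itemize}
\item The heavier bin contains no item later than $w$. Then $b\ge2-g'+W-\beta$.
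\item It contains such items, the last one being $j$. Then $b\ge2-g$ and $b\ge(S-j)/2$, because $j$ was placed greedily.
\end{itemize}
Let $\theta=2-\min(2,b^*)$, and fix a partition of the prefix in which both parts have total at least $2-\theta$. We need $\mu\ge1-\theta$.

If $a$ and $w$ are in the same part, then $W\ge2-\theta$. So $b\ge2-\theta$ on $R$ and $b\ge2-g-\theta$ on $R'$. This gives $\mu\ge2k+(2-g)f-\theta=1-\theta$.

If they are in different parts, then
\[
W\ge g+g'-2\theta,\qquad 2-g'+W\ge2-\theta,\qquad S-j\ge(2-\theta)+(2-g') .
\]
So $b\ge g+g'-2\theta$ on $R$ and $b\ge2-g'/2-\theta$ on $R'$. As $f+2k\le1$,
\[
\mu+\theta\ge f(2-g'/2)+k(g+g').
\]
The right side is affine in $g'\in[g,1]$. Its values at the endpoints are
\[
1+\frac{8g^2-11g+4}{6g}\qquad\text{and}\qquad1+\frac{(2g-1)^2}{6g},
\]
and both are at least $1$. This proves \eqref{eq:inv}.

If $\mu$ would first reach $1$ at a total larger than $4$, then $W>1$ and all planned values on $P\cup Q$ exceed $1$. The current value on $Q$ is a constant larger than $1$, so (ii) applies.

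\medskip
In every case the expected largest load is at most $7$ for capacity $6$. The matching lower bound is the case $m=2$ of Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion and perspectives}

With two bins, randomization exactly halves the stretch that is needed, from $1/3$ to $1/6$. Together with the bound $29/24$ of \cite{LCB}, this shows that mixtures of two deterministic algorithms are strictly weaker than general randomized algorithms.

The probabilities in our algorithm depend on the input, and we do not know whether a fixed finite mixture of deterministic algorithms can reach $7/6$. The value of $v_m$ remains open for $m\ge3$. In particular, we have not improved the lower bound $11/9$ for four bins.

\appendix

\section{Proof of Property~\ref{p:large}}\label{app}

\textbf{Notation for the proof.} Put
\[
r_0=6-X-t-z<2,\qquad h=3-r_0/2,\qquad H=\min(X,t+z),\qquad Z=\min(z,X+t).
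\]
Greedy placement of $z$ gives the value $H>2$ on $P$ and the value $Z$ on $Q$. Both are at most $h$. Let $\ell=\min(X,z)=\min(H,Z)$.

\medskip
\noindent\textbf{Proof idea.} Apart from cases covered by Property~\ref{p:safe}, we separate $X$ from $z$ with a probability between $1/3$ and $1/2$, and use later items to raise $\mu$ towards $1$. The bound $F(\bar y)$ may then exceed $1$. When it does, the crossing item reveals enough about the offline packing for another continuation to succeed.

\begin{proof}
\textbf{1. Placing $z$.}
Suppose first that $z\le2$, so that $Z=z>1$. Thread $Q$ is greedy. Thread $P$ is greedy with probability $\lambda=(3-z-t)/(H-t)\in[0,1]$ and stacks otherwise. Then $\mu=1$. If $H+2z\le6$, the position is safe by Property~\ref{p:safe}(d).

Suppose next that $z>2$ and $r_0\le2t$. If $t+Z\ge3$, let $P$ stack and let $Q$ randomize so that $\mu=1$. Condition (d) applies with $c=t$. If $t+Z<3$, let $Q$ be greedy and let $P$ randomize so that $\mu=1$. Then $b\ge r_0$ on $Q$ and $b\ge r_0/2$ on $P$, so \eqref{eq:safe} holds.

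Two cases remain.
\begin{itemize}
\item \emph{Case I:} $z\le2$ and $H+2z>6$. Keep the placement above, and put
\[
\delta=\frac{1-2\lambda}6=\frac{H+2z+t-6}{6(H-t)} .
\]
\item \emph{Case II:} $z>2$ and $r_0>2t$. Put
\[
\delta=\min\Bigl(\frac16,\ \frac{2H+Z-6}{3r_0}\Bigr).
\]
Thread $P$ is greedy. Thread $Q$ is greedy with probability $1/2-3\delta$ and stacks otherwise.
\end{itemize}
In both cases $0<\delta\le1/6$ and $X+z>4$. Let $\Hi$ be the event that $X$ and $z$ are in different bins. Its probability is $\pi=1/2-\delta\ge1/3$, and $b\ge\ell$ on $\Hi$. Let $\Lo$ be its complement. The event $C=\Lo\setminus A$ has probability $\kappa=1/6+\delta\ge2\delta$. Define $\eta$ and $\tau$ by
\[
\eta=\E[b;\Hi]=1-\delta\tau .
\]

In Case I we have $\delta\tau=\kappa t$. Since $H+2z-6\le t+3z-6\le t$,
\begin{equation}\label{eq:tauI}
\tau=\frac{2t(H+z-3)}{H+2z+t-6}\ge H+z-3>3-z\ge1 .
\end{equation}
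In Case II with $\delta=1/6$, we have $\tau=6-2H\ge r_0>2t$. In Case II with $\delta<1/6$, we have $\tau=Z-r_0/2$ and
\begin{equation}\label{eq:tauII}
\tau>1+t/2>2t,\qquad 2\tau-r_0\ge6\delta r_0 .
\end{equation}
The first two inequalities follow from $Z>2$ and $2t<r_0<2-t$. The last one follows from $Z-r_0\ge2H+Z-6=3\delta r_0$.

\medskip
\noindent\textbf{2. The items before the crossing item.}
Outside $C$, all these items are stacked. Once $\mu=1$, we call the position \emph{saturated}, and they are stacked on $C$ as well. Case I is saturated from the start.

Before saturation, $b$ has a constant value $N$ on $C$, initially $0$, and $\mu=1-\delta\tau+\kappa N$. Let $w$ be the next item. If $N+w\le\tau$, then on $C$ it goes to the reserve with the largest probability that keeps $\mu\le1$, and is stacked otherwise. If $N+w>\tau$, it is stacked and we call it \emph{rejected}. Thus $b\le\tau$ on $\Lo$ at all times, in both cases.

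At most one item is rejected. Indeed, a rejection implies $\tau<r_0$, so we are in Case II with $\delta<1/6$. After it, $6-S<r_0-\tau$. Before saturation we have $N<6\delta\tau<6\delta r_0\le2\tau-r_0$. So every later non-crossing item $w'$ has $N+w'<\tau$.

Now let the crossing item $x$ arrive. From here on, $w$ denotes the rejected item if there is one. Let $T$ be the total size of the items before $x$ other than $X,z,w$. Then $T+r\le6-X-z<2$, and $b\le T$ on $\Lo$. If the position is not saturated, $T=t+N$.

\medskip
\noindent\textbf{3. Bounds on $F$.}
We first show that
\begin{equation}\label{eq:K}
K:=\E[r+b;\Lo]+\E[b-\ell;\Hi]\le1,\qquad F(u)\le1\quad(\ell\le u\le3-r/2).
\end{equation}

In Case I, $\ell=z$ and
\[
K=1+(1-\pi)r-\pi z\le1+\delta(z+r_0)-(z-r_0)/2 .
\]
Here $z+r_0<4-t<3(H-t)$ and $z-r_0=X+2z+t-6\ge6\delta(H-t)$, so $K\le1$. The function $F_1$ of \eqref{eq:F1} is nondecreasing for $u\ge z$, because $b=z$ on $Q$. It equals $1$ at $3-r/2$, which gives the second claim.

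In Case II, $F$ is at most the convex function $F_2(u)=\E[r+b;\Lo]+\E[\,|u-b|\,;\Hi]$, and $F_2(\ell)=K$. Put $M=(2H+Z)/3\le h$, so that $\delta r_0\le M-2$. We have $r+b\le r_0$ on $\Lo$ and $b=0$ on $A$. Hence
\[
\E[r+b;\Lo]\le\Bigl(\frac12+\delta\Bigr)r_0-\frac{r_0-r}3\le1-(h-M)-\frac{r_0-r}3 .
\]
Also,
\[
\E[b-\ell;\Hi]\le\frac{|H-Z|}3\le h-M,\qquad
\E\Bigl[3-\frac r2-b;\Hi\Bigr]\le\frac{h-M}2+\frac{r_0-r}4 .
\]
So $F_2\le1$ at both endpoints, and \eqref{eq:K} follows.

Now consider $0\le u\le\ell$, and put
\[
G(u)=\E|u-b|=\mu+2\delta u-2\,\E[\min(b,u);\Lo].
\]
In a saturated position, $\E[b;\Lo]=\delta\tau$ and $b\le\tau$ on $\Lo$, so $G(u)\le1$ for $u\le\tau$. In an unsaturated position, $G(u)\le\mu$ for $u\le N$, and
\begin{equation}\label{eq:G}
G(u)=1+\delta(2u-\tau)-\kappa N\qquad(u\ge N).
\end{equation}
In that case $G(u)\le1$ for $u\le\tau/2+N$. Next, $F\le G$ and $F_1(r)=G(r)$, and the slope of $F_1$ below $\ell$ is at most $\kappa-\pi=-(1/3-2\delta)$. Therefore
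\begin{equation}\label{eq:FG}
F(u)\le G(\min(r,u))-(1/3-2\delta)(u-r)^+\qquad(u\le\ell).
\end{equation}

If $F(\bar y)\le1$ we are done, so assume from now on that $\Delta:=F(\bar y)-1>0$. Then $\bar y<\ell$ and $G(\min(r,\bar y))>1$. We claim that
\begin{equation}\label{eq:T}
T<\min(r,\bar y),\qquad T<1,\qquad G(T)\le1 .
\end{equation}
In an unsaturated position, this follows from $\min(r,\bar y)>\tau/2+N\ge t+N=T$ and $T+r<2$. In a saturated position, $\min(r,\bar y)>\tau$. This excludes Case II with $\delta=1/6$, so $\tau>1$ and $T<2-r<1<\tau$, which proves \eqref{eq:T}. It also shows that in a saturated position no item was rejected, since a rejection gives $r<r_0-\tau<1$.

Suppose that an item $w$ was rejected, and put $d=(\bar y-r)^+$. By \eqref{eq:tauII},
\[
2r-\tau<2r_0-3\tau\le r_0(1/2-9\delta).
\]
Since $\Delta>0$, \eqref{eq:G} and \eqref{eq:FG} give $\delta<1/18$ and
\begin{equation}\label{eq:Delta}
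\Delta+\frac N6+\frac{2d}9\le\delta r_0\Bigl(\frac12-9\delta\Bigr)\le\frac1{72}.
\end{equation}
Using $r=r_0-N-w$ and $w>\tau-N$, and then \eqref{eq:tauII} and \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:w}
w-\bar y\ge w-r-d>2\tau-r_0-N-d\ge6\delta r_0-N-d\ge12\Delta .
\end{equation}

In the remaining steps, $\beta=\E[b\mid\Lo]$.

\medskip
\noindent\textbf{4. The case $\bar y=y'$.}
The items $X$, $z$ and (if it exists) $w$ are larger than $y'=6-x$, so they all lie in the offline bin without $x$. So do all remaining items larger than $y'$, whose total is therefore at most $r+T$.

Put $x$ in the reserve. On $\Hi$, close the reserve at cost $b-y'$. On $\Lo$, the mean gaps are $U=y'-\beta\ge0$ and $V=r+\beta$. Conditionally on $\Lo$, Property~\ref{p:fill}(ii) applies with $e=\max(y'/2,\ \beta,\ T-\beta)$. The expected cost is at most
\[
\eta-\pi y'+(1-\pi)e .
\]
If $e=y'/2$, this is at most $\eta$, because $\pi\ge1/3$. If $e=\beta$, it is at most $\mu$. If $e=T-\beta$, it is at most $G(T)$, because $y'>T$. All three bounds are at most $1$.

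\medskip
\noindent\textbf{5. The case $\bar y=y$ with no rejected item.}
We have $X+z+x=6+y-T>6$. So one offline bin contains two of these three items, and the other contains the third.

Suppose first that $x\ge2$. This always holds in Case I, where $x=r+y>2\tau>6-2z$ by \eqref{eq:tauI}, and hence also $x+z>4$. In both cases, any two of $X,z,x$ add up to at least $4$. So the remaining items larger than $2$ have total at most $6-c$, where $c=\min(\ell,x)$.

On $\Lo$, put $x$ in the reserve. The mean gaps are $r+\beta$ and $6-x-\beta$, and $|b-\beta|\le T<1$. Property~\ref{p:fill}(ii) gives conditional expected cost at most $e=\max(1,x+\beta-c)$.

On $\Hi$, put $x$ in the main bin, which leaves gaps $b-y>0$ and $6-b$. Here $b\le c+1$: in Case I, $c=z$ and $b\le z+t$, while in Case II, $c\ge2$ and $b\le3$. If $e=1$, apply Property~\ref{p:fill}(ii) in each outcome of $\Hi$ separately. This costs at most $1$, and we are done. If $e>1$, then $c=\ell$, and on $\Hi$ we close the main bin instead. By \eqref{eq:K}, the expected cost is at most
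\[
\eta-\pi y+(1-\pi)(r+y+\beta-\ell)=K-2\delta(\ell-y)\le1 .
\]

Suppose now that $x<2$, so we are in Case II. On $\Lo$, we can close the main bin at cost $\min(r+b,y-b)\le x/2$. Any two of $X,z,x$ add up to more than $2+x$, so the remaining items larger than $4-x$ have total at most $6-x$. On $\Hi$, put $x$ in the main bin and apply Property~\ref{p:fill}(ii) in each outcome. The cost there is at most $\max(2-x/2,\ b-x)\le3-x$.

If $\delta=1/6$, the expected cost is at most $x/3+(3-x)/3=1$. If $\delta<1/6$, then $2(H-2)+(Z-2)<r_0/2$, so $b<2+r_0/2$. Also $r_0=r+T-t<x$. The maximum above is therefore $2-x/2$, and the expected cost is at most
\[
(1-\pi)\frac x2+\pi\Bigl(2-\frac x2\Bigr)=1-\delta(2-x)\le1 .
\]

\medskip
\noindent\textbf{6. The case $\bar y=y$ with a rejected item $w$.}
Here $r>\tau/2>1/2$ and $r<r_0-\tau\le r_0/2-3\delta r_0$. By \eqref{eq:Delta}, $d\le9\delta r_0/4$. With $\gamma=12\Delta$, these facts and \eqref{eq:Delta} give
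\[
\tfrac12<r<1,\qquad y\le r+d<1,\qquad\gamma\le\tfrac16,\qquad d+2\gamma\le\tfrac13,\qquad\pi>\tfrac49 .
\]
The items received, including $x$, have total $6+y$. Each offline bin holds at least $y>T$ of this total, so it contains one of $X,z,w,x$. Each of these four items has size at least $y+\gamma$; for $w$ this is \eqref{eq:w}. Hence every remaining item has size at most $6-y-\gamma$.

On $\Lo$, close the main bin at the cost counted in $F(y)$. An outcome of $\Hi$ has $2<b\le3$, and is counted in $F(y)$ with cost $g=b-y>1$. It suffices to lower its expected cost to $g-5\Delta/2$, because $\pi\cdot5\Delta/2>\Delta$.

In such an outcome, choose between two runs.
\begin{itemize}
\item With probability $1-5\Delta$, put $x$ in the main bin. The gaps are $g$ and $6-b$.
\item With probability $5\Delta$, put $x$ in the reserve. The gaps are $g_1=r+b$ and $g_2=6-b-r-y>0$.
\end{itemize}
In both runs, put the following items in the main bin as long as their total $\sigma$ stays below $\gamma$. Let $j$ be the first item with $\sigma+j\ge\gamma$. When it arrives, close a bin in the cheapest way, before or after placing $j$. Consider the open interval
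\[
I=(2g-2\gamma,\ 6-b-g+\gamma).
\]

Suppose $j\notin I$. The first run then costs at most $g-\gamma$. If $j\le2g-2\gamma$, it puts $j$ in the main bin and closes it. If $6-b-g+\gamma\le j\le6-y-\gamma$, it puts $j$ in the reserve and closes it. The second run costs at most $g_2=g+6-2b-r<g+3/2$. Since $5\Delta\le5/72$, the expected cost is at most
\[
g-12\Delta(1-5\Delta)+\tfrac{15}2\Delta\le g-\tfrac52\Delta .
\]

Suppose $j\in I$. The first run costs at most $g$. The second costs at most the distance from $j$ to the nearer of $g_2$ and $g_1-\sigma$. Both $g_2-j$ and $j-(g_1-\sigma)$ are at most
\[
6-3b+y-r+2\gamma\le d+2\gamma\le\tfrac13<g-\tfrac12 .
\]
This bounds the distance unless $g_2<j<g_1-\sigma$. In that case the distance is at most
\[
\frac{g_1-g_2}2=g+r+\frac{3y}2-3<g-\frac12 .
\]
The second run has probability $5\Delta$, so the expected cost is again at most $g-5\Delta/2$. This completes the proof.
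\end{proof}

\end{document}
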